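# On the Convergence of a Copula Estimation of Distribution Algorithm for Supermodular Functions of Unbounded Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—The global convergence theory of the factorized distribution algorithm (FDA) requires a model whose size is exponential in the treewidth of the objective function. We show that this limit does not apply to estimation of distribution algorithms (EDAs) in general. We study an EDA with a finite population and proportional selection. It fits $H$-bin histograms and a Cauchy copula by likelihood, subject to small lower bounds on densities and eigenvalues. Let the objective function have $n$ variables and values in $[0,1]$, and let it be a sum of supermodular terms of order $k$ after an unknown reflection of coordinates. We prove three results. 1) However the terms overlap, with high probability the mean fitness comes within $\epsilon$ of the optimum, up to the discretization error, after $(nH/\epsilon)^{O(k)}$ evaluations. If the reflection is known, the exponent can be made independent of $k$. 2) On a finite alphabet, every finite family of integer-valued terms that contains all 0–1 univariate terms is either NP-hard or, for a suitable ordering of the alphabet, solved by this EDA with polynomially many evaluations. 3) On one supermodular function of order two, FDA fails with every fixed factorization of order at most $n/60$. The first result extends to trees of supermodular blocks with small separators, a class that contains the continuous functions of bounded treewidth.**

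***Index Terms*—Convergence, copulas, estimation of distribution algorithms (EDAs), finite populations, supermodular functions.**

## I. Introduction

Estimation of distribution algorithms (EDAs) optimize a function by repeatedly refitting a probability model. One generation consists of two steps.

Step 1) **Selection:** Draw a population from the model, and choose parents from it according to their fitness.

Step 2) **Estimation:** Fit a new model to the parents.

A practical model can retain only a few statistics of the parents. A basic question is therefore which problems can be solved globally from low-order statistics.

The classical answer concerns additively decomposable functions (ADFs) and the factorized distribution algorithm (FDA) [2]. Zhang and Mühlenbein [1] proved that FDA with an infinite population and proportional selection converges globally on a continuous ADF, provided that its factorization follows a triangulation of the interactions. Zhang studied truncation selection for a class of ADFs [3] and the stability of fixed points under tournament selection [4]. Wright and Pulavarty combined factorization with linkage discovery [5]. The order of the statistics in this approach is determined by the treewidth of the interaction graph, which can be linear in the number of variables even when all terms are short. Gao and Culberson showed that exact factorizations need exponential space on random ADFs [6].

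Runtime analyses with finite populations have mostly concerned univariate EDAs on particular benchmark functions [7], [8]. EDAs that join univariate marginals by a copula have been studied mainly by experiment [9], [10]. Caramanis *et al.* [11] constructed distributions with benign optimization landscapes for many combinatorial problems, but sampling from these distributions can be computationally hard.

This paper shows that low-order statistics also suffice for a large class of problems of unbounded treewidth. We replace the condition on how the terms overlap by a condition on the terms themselves, namely supermodularity. The class includes, for example,

$$\sum_j u_j(x_j)-\sum_{j<l}c_{jl}|x_j-x_l|,\qquad c_{jl}\ge 0,$$

with arbitrary continuous $u_j$ and an arbitrary interaction graph. Such functions can have exponentially many local maxima.

We prove that an EDA that estimates only univariate histograms and one correlation matrix optimizes every sum of supermodular terms of bounded order. The number of evaluations is polynomial in the dimension, the number of bins and the inverse accuracy. The algorithm uses proportional selection and a finite population. It is not told the terms, the interaction graph, or which coordinates must be reflected to make the terms supermodular. On finite alphabets with arbitrary univariate terms, no further finite family of terms can be solved in polynomial time unless P = NP. Our main theorem also allows supermodular blocks to be joined along a tree, so it covers the continuous ADFs of bounded treewidth in [1].

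Supermodular functions can be maximized efficiently by dedicated methods based on the Lovász extension [12]. Bach [13] treated the continuous case, and Hazan and Kale [14] used stochastic subgradients. We do not improve the running times of these methods. Our contribution is that selection and likelihood estimation in a general-purpose model reach the optimum, and that they learn the required dependence structure themselves. The key step is to show that the mean fitness of the copula model has no approximately stationary point far below the optimum.

Section II defines the functions and the algorithm. Section III analyzes finite populations under proportional selection. Section IV proves global convergence, and Section V shows that short factorizations cannot replace the copula. Section VI concludes.

## II. Models of the Functions and the Algorithm

Let $n\ge2$, $D=[0,1]^n$ and $f:D\to[0,1]$. We wish to maximize $f$.

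Divide $[0,1]$ into $H\ge2$ equal bins. A *cell* of a set of variables is a product of bins. A function is *regular* if it is bounded, Borel, and continuous in the interior of every cell. All distributions below have atomless marginals, so cell boundaries have probability zero.

Let $G^*$ be the supremum of $f$ over the interiors of the cells, and let $\omega$ be the largest oscillation of $f$ in the interior of a cell. If $f$ is continuous, then $G^*=\max f$ and $\omega\to0$ as $H\to\infty$. A function on an alphabet of $H$ letters is identified with a step function, for which $\omega=0$.

### A. Blockwise Supermodular Functions

A function $h$ is *supermodular* if

$$h(x\vee y)+h(x\wedge y)\ge h(x)+h(y)$$

for all $x,y$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Every univariate function is supermodular. To *reflect* a coordinate is to replace $x_j$ by $1-x_j$.

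*Definition 1:* Let $b_1,\ldots,b_m$ be a partition of $\{1,\ldots,n\}$, let $a_1=\emptyset,a_2,\ldots,a_m$ be sets of indices, and put $d_i=a_i\cup b_i$. These sets form a *block structure* of width $w=\max_i|a_i|$ if:

a) every $i>1$ has a predecessor $i^-<i$ with $a_i\subset d_{i^-}$;

b) $|a_i\cap b_j|\le1$ for all $i,j$.

The function $f$ is *blockwise supermodular of order $k$*, where $1\le k\le n$, if

$$f(x)=\sum_{i=1}^m f_i(x_{d_i}) \tag{1}$$

and the following holds after some fixed set of coordinates is reflected. Each $f_i$ is a finite sum of regular terms. Each of these terms involves at most $k$ variables of $b_i$ and is supermodular in $x_{b_i}$ for every fixed $x_{a_i}$.

There are two extreme cases.

1) If $m=1$, then $w=0$ and $f$ is a sum of supermodular terms with arbitrary overlaps. The block structure carries no information about $f$.

2) If every $b_i$ is a singleton, supermodularity is no restriction. Every triangulated ADF with continuous subfunctions of at most $w+1$ variables has this form, as one sees by introducing the variables of each subfunction one at a time.

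A related combination of treewidth and tractable constraints appears in [15].

### B. Copula Model

Fix $\mu,\delta\in(0,1)$. A *copula factor* on $r$ variables has parameters $(q,C)$. Here $q=(q_1,\ldots,q_r)$ consists of densities on $[0,1]$ that are constant on the bins and at least $\mu$. The matrix $C$ is positive semidefinite with unit diagonal. Let $F_j$ be the distribution function of $q_j$, and put

$$R=(1-\delta)C+\delta I.$$

To sample from the factor, draw independent $W\sim N(0,R)$ and $\zeta_0\sim N(0,1)$, and set

$$Z=\frac{W}{|\zeta_0|},\qquad U_j=\frac12+\frac{\arctan Z_j}{\pi},\qquad X_j=F_j^{-1}(U_j). \tag{2}$$

Each $U_j$ is uniform, so $X_j$ has density $q_j$. With $z_j=-\cot(\pi F_j(x_j))$ and a constant $c_r$, the joint density is

$$p_{q,C}(x)=c_r(\det R)^{-1/2}\,(1+z^TR^{-1}z)^{-(r+1)/2}\prod_j(1+z_j^2)q_j(x_j). \tag{3}$$

The full model has one factor $\theta_{i,A}$ on $x_{b_i}$ for each $i$ and each cell $A$ of $x_{a_i}$. Its density is

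$$p_\theta(x)=\prod_{i=1}^m p_{\theta_{i,A_i(x)}}(x_{b_i}), \tag{4}$$

where $A_i(x)$ is the cell containing $x_{a_i}$. The blocks are sampled in the order $1,\ldots,m$.

We use the histogram heights and matrix entries as Euclidean coordinates. The parameter set $\Theta$ is then compact and convex. All derivatives are taken in its affine hull.

*Lemma 2:* There is a number $L$, with $2\le L\le (nH^{w+1}/(\mu\delta))^{O(1)}$, that bounds:

a) the dimension and the diameter of $\Theta$;

b) the absolute values of the first two derivatives, in any unit parameter direction, of the logarithms of (3) and (4), for all $x$ in the interior of a cell.

Part b) remains valid when the histograms are only required to be at least $\mu/2$.

*Proof:* The dimension is at most $H^w(nH+n^2)$, and all coordinates lie in $[-1,H]$. This gives a).

For b), it suffices to treat (3), since (4) has at most $n$ factors. Let dots denote derivatives along a line at unit speed. Then $|\dot q_j|\le1$, $\int\dot q_j=0$ and $\ddot F_j=0$. Hence

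$$|\dot F_j(x_j)|\le\min(x_j,1-x_j)\le\frac{2\min(F_j,1-F_j)}{\mu}\le\frac{\sin\pi F_j}{\mu}=\frac{1}{\mu\sqrt{1+z_j^2}}.$$

Since $\dot z_j=\pi(1+z_j^2)\dot F_j$, we obtain

$$|\dot z_j|\le\frac{\pi}{\mu}\sqrt{1+z_j^2},\qquad |\ddot z_j|\le\frac{2\pi^2}{\mu^2}|z_j|.$$

Thus the first two derivatives of $\ln(1+z_j^2)$ and of $\ln q_j$ are $O(\mu^{-2})$.

The eigenvalues of $R$ lie in $[\delta,n]$. The first two derivatives of $\ln\det R$ are therefore $O(n\delta^{-2})$, and $R^{-1}$ and its first two derivatives have norm $O(\delta^{-3})$. Finally, $S=1+z^TR^{-1}z$ is at least $(1+\|z\|^2)/n$, while $\dot S$ and $\ddot S$ are $O(n\delta^{-3}\mu^{-2}(1+\|z\|^2))$. This bounds the derivatives of $\ln S$. ■

### C. Copula FDA With Finite Populations

The *copula FDA* (CFDA) starts from any $\theta_0\in\Theta$ and iterates the following steps.

Step 1) **Selection:** Draw $N$ independent points from $p_{\theta_t}$. Draw $N$ parents independently from these points, with probabilities proportional to $1+f(x)$.

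Step 2) **Estimation:** Let $\hat\ell(\theta)$ be the average of $\ln(p_\theta/p_{\theta_t})$ over the parents. Choose $\theta_{t+1}\in\Theta$ such that

$$\hat\ell(\theta_{t+1})\ge\max_{\theta\in\Theta}\left\{\hat\ell(\theta)-L\|\theta-\theta_t\|^2\right\}-\frac1N. \tag{5}$$

A maximum likelihood estimate satisfies (5). One projected gradient step does so too. Indeed, by Lemma 2, the concave quadratic

$$\langle\nabla\hat\ell(\theta_t),\theta-\theta_t\rangle-\frac L2\|\theta-\theta_t\|^2$$

lies between $\hat\ell(\theta)-L\|\theta-\theta_t\|^2$ and $\hat\ell(\theta)$. It is enough to maximize this quadratic to accuracy $1/N$, which is a convex problem with linear and semidefinite constraints. Thus neither sampling nor estimation requires the solution of a hard problem.

Let $\mathbf 1$ denote the all-ones matrix. In the *frozen* CFDA, $\Theta$ is restricted by setting every $C$ equal to $\mathbf 1$, so only the histograms are estimated.

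## III. Finite Populations Under Proportional Selection

Define

$$J(\theta)=\int_D fp_\theta\,dx,\qquad E(t)=J(\theta_t),\qquad \Gamma(\theta)=\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta'-\theta\rangle.$$

Thus $E(t)$ is the mean fitness at generation $t$, and $\Gamma\ge0$ measures how far a model is from being stationary. Following [1], global convergence means that $E(t)\to G^*$.

The next theorem is a quantitative form of the known interpretation of selection and estimation as an expectation-maximization step [16], [17].

*Theorem 3:* Let $f:D\to[0,1]$ be measurable, let $\gamma,\beta\in(0,1)$, and put $T=\lceil48L^3/\gamma^2\rceil$. There is an absolute constant $c$ such that, if $N\ge(L/\gamma)^c\ln(2/\beta)$, then with probability at least $1-\beta$:

a) $\Gamma(\theta_t)\le\gamma$ for some $t<T$;

b) $E(t')\ge E(t)-\gamma$ whenever $0\le t\le t'\le T$.

The same holds for the frozen CFDA.

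*Proof:* Put $\kappa=\gamma/(6T)$. Condition on the history up to $\theta_t$, and define

$$p^s=\frac{(1+f)p_{\theta_t}}{1+E(t)},\qquad \ell(\theta)=\int_D p^s\ln\frac{p_\theta}{p_{\theta_t}}\,dx.$$

For fixed $\theta$, the function $h=\ln(p_\theta/p_{\theta_t})$ satisfies $|h|\le L^2$. Apply Hoeffding's inequality to the population averages of $(1+f)h$ and $1+f$. Apply it again, given the population, to the parents' average of $h$. For an absolute constant $c'>0$, this yields

$$\Pr\left(|\hat\ell(\theta)-\ell(\theta)|>\kappa/2\right)\le6\exp(-c'N\kappa^2/L^4).$$

Both $\hat\ell$ and $\ell$ are $L$-Lipschitz, and $\Theta$ has a $\kappa/(4L)$-net of at most $(12L^2/\kappa)^L$ points. If $c$ is large enough, then $1/N\le\kappa$, and a union bound shows that

$$\sup_\Theta|\hat\ell-\ell|\le\kappa$$

in all $T$ generations with probability at least $1-\beta$. We work on this event.

By Jensen's inequality and (5),

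$$\ln\frac{1+E(t+1)}{1+E(t)}\ge\ell(\theta_{t+1})\ge\max_\theta\left\{\ell(\theta)-L\|\theta-\theta_t\|^2\right\}-3\kappa. \tag{6}$$

We have $\ell(\theta_t)=0$ and $\nabla\ell(\theta_t)=\nabla J(\theta_t)/(1+E(t))$. Let $\theta'$ attain $\Gamma=\Gamma(\theta_t)$, and note that $\Gamma\le L^2$. At $\theta=\theta_t+\lambda(\theta'-\theta_t)$, with $0\le\lambda\le1$, the expression in braces is at least $\lambda\Gamma/2-3L^3\lambda^2/2$. Taking $\lambda=\Gamma/(6L^3)$ gives

$$\ln\frac{1+E(t+1)}{1+E(t)}\ge\frac{\Gamma(\theta_t)^2}{24L^3}-3\kappa. \tag{7}$$

If a) failed, the sum of (7) over $t<T$ would give $\ln2\ge2-\gamma/2$, which is false. Moreover, (7) shows that $\ln(1+E)$ decreases by at most $3\kappa T=\gamma/2$ over any interval of generations. Since $1+E\le2$, this implies b). ■

## IV. Convergence of the Copula FDA

It remains to show that a model with small $\Gamma$ is nearly optimal.

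### A. Stationary Points of One Factor

In this subsection we consider one factor on $r\le n$ variables. Let $g:[0,1]^r\to[0,1]$ be a finite sum of regular supermodular terms, each involving at most $k$ variables. Write $J_g(q,C)=\int gp_{q,C}\,dx$, and define $\Gamma_g$ accordingly. We assume that $\delta=\tau^3$ with $0<\tau\le1/10$, and we put

$$K=(k/\delta)^k.$$

We use two standard facts.

F1) The tensor Bernstein polynomials of a bounded supermodular function are uniformly bounded and have nonnegative mixed second derivatives. They converge to the function at each of its continuity points.

F2) Let $h$ be continuous and supermodular on $[0,1]^r$. Among all random vectors with marginal distribution functions $F_1,\ldots,F_r$, the mean of $h$ is largest for $(F_1^{-1}(U),\ldots,F_r^{-1}(U))$, where $U$ is uniform [18], [19].

By F1), fact F2) extends to regular supermodular functions when the marginals are atomless.

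It is known that increasing the correlations of an elliptical distribution increases the mean of a supermodular function [20]. The next lemma shows that, for the Cauchy copula, a fraction $1/K$ of the entire possible gain is already visible in the derivative.

*Lemma 4:* Let $C^\lambda=C+\lambda(\mathbf 1-C)$. For all histograms that are at least $\mu/2$,

$$0\le J_g(q,\mathbf 1)-J_g(q,C)\le K\,\frac{d}{d\lambda}J_g(q,C^\lambda)\Big|_{\lambda=0}. \tag{8}$$

*Proof:* The quantities in (8) are linear in $g$. By Lemma 2, they are continuous under bounded almost everywhere convergence. By F1), we may therefore replace $g$ by a polynomial $h$ in $\nu\le k$ variables with nonnegative mixed second derivatives.

If $\nu=1$, all quantities vanish. Otherwise, we discard the remaining variables. The law of the $\nu$ variables is again of the form (2), with the corresponding principal submatrix of $R$.

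Let $\phi(z)=h(x_1(z_1),\ldots,x_\nu(z_\nu))$, where $x_j(z_j)$ is the increasing Lipschitz map in (2). For $j\ne l$, the mixed derivative $\phi_{jl}=h_{jl}x_j'x_l'$ is bounded and nonnegative.

The normal density $\varphi_R$ satisfies Plackett's identity $\partial\varphi_R/\partial R_{jl}=\partial_j\partial_l\varphi_R$ [21]. Let $R^\lambda=(1-\delta)C^\lambda+\delta I$. For $a>0$, one integration by parts in each of the two variables gives

$$\frac{d}{d\lambda}\int\phi(u/a)\varphi_{R^\lambda}(u)\,du=(1-\delta)\sum_{j<l}(1-C_{jl})\int\phi_{jl}(z)\,a^{\nu-2}\varphi_{R^\lambda}(az)\,dz.$$

Integrate in $\lambda$ and average over $a=|\zeta_0|$. All integrands on the right are nonnegative, so Tonelli's theorem yields

$$J_h(q,C^\lambda)-J_h(q,C)=\int_0^\lambda M(s)\,ds,$$

where

$$M(s)=(1-\delta)\sum_{j<l}(1-C_{jl})\int\phi_{jl}(z)\Psi_{R^s}(z)\,dz$$

and, for a constant $c'_\nu>0$,

$$\Psi_R(z)=c'_\nu(\det R)^{-1/2}(1+z^TR^{-1}z)^{-(\nu-1)/2}.$$

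Every matrix $R=R^s$ satisfies

$$\delta^\nu\le\det R\le1,\qquad \frac1\nu\le\frac{1+z^TR^{-1}z}{1+\|z\|^2}\le\frac1\delta.$$

Hence any two of the kernels $\Psi_{R^s}$ differ by a factor of at most $K$, uniformly in $z$. It follows that $0\le M(s)\le KM(s')$ for all $s,s'\in[0,1]$. Therefore

$$0\le\int_0^1M(s)\,ds\le\frac K\lambda\int_0^\lambda M(s)\,ds.$$

Letting $\lambda\to0$ proves (8). ■

If $\delta$ were zero, $J_g(\cdot,\mathbf 1)$ would be the concave extension of [12], [13]. However, that model has no density and cannot be estimated by likelihood. For $\delta>0$ we need concavity with an error proportional to the step length, since a uniform error would give no information about derivatives.

*Lemma 5:* Let $q^\lambda=(1-\lambda)q^0+\lambda q^1$, where $0\le\lambda\le1$. Then

$$J_g(q^\lambda,\mathbf 1)\ge(1-\lambda)J_g(q^0,\mathbf 1)+\lambda J_g(q^1,\mathbf 1)-12n^2\tau\lambda. \tag{9}$$

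*Proof:* If $r=1$, then $J_g$ is linear in $q$. Assume that $r\ge2$.

**Step A:** Removal of univariate terms.

Let $h(x)=g(x)-\sum_j g(x_je_j)$, where $e_j$ is the $j$th unit vector. The subtracted terms have means that are affine in $\lambda$, so it suffices to prove (9) for $h$. Define

$$V_j(v)=g(1,\ldots,1,v,1,\ldots,1)-g(0,\ldots,0,v,0,\ldots,0),$$

with $v$ in position $j$. By supermodularity, $V_j$ is nondecreasing, and an increment of $h$ in coordinate $j$ lies between zero and the corresponding increment of $V_j$. Thus

$$|h(x)-h(x')|\le\sum_j|V_j(x_j)-V_j(x'_j)|. \tag{10}$$

Let $F,\tilde F$ be continuous, strictly increasing distribution functions on $[0,1]$. Then

$$\int_0^1\left|V_j(F^{-1}(u))-V_j(\tilde F^{-1}(u))\right|du\le2\|F-\tilde F\|_\infty. \tag{11}$$

To see this, write $V_j+1$ as the integral of the indicators of $\{V_j>y\}$ over $y\in[-1,1]$. Each nonempty set of this kind is an interval from some point $v$ to $1$, and it contributes $|F(v)-\tilde F(v)|$.

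For a vector $F$ of such distribution functions, put

$$\Lambda(F)=\int_0^1h(F_1^{-1}(u),\ldots,F_r^{-1}(u))\,du.$$

Fact F2) holds for $g$, and hence for $h$. So $\Lambda(F)$ is the largest mean of $h$ among distributions with marginals $F$. Mixing two distributions mixes their marginals, and therefore $\Lambda$ is concave. By (10) and (11),

$$|\Lambda(F)-\Lambda(\tilde F)|\le2\sum_j\|F_j-\tilde F_j\|_\infty. \tag{12}$$

**Step B:** Small noise.

When $C=\mathbf 1$, we can write $W_j=\alpha\zeta+\sqrt\delta\,\xi_j$. Here $\alpha=\sqrt{1-\delta}$, and $\zeta_0,\zeta,\xi_1,\ldots,\xi_r$ are independent standard normal variables. Write

$$(|\zeta_0|,\zeta)=\rho(\cos\psi,\sin\psi),\qquad \eta_j=\sqrt\delta\,\xi_j/\rho.$$

Then $U=1/2+\psi/\pi$ is uniform on $(0,1)$ and independent of $\eta$, and

$$U_j=\frac12+\frac1\pi\arctan\frac{\alpha\sin\psi+\eta_j}{\cos\psi}.$$

Let $F_j^\lambda$ be the distribution function of $q_j^\lambda$. Use the same $U_j$ to define $X_j^\lambda=(F_j^\lambda)^{-1}(U_j)$ for all $\lambda$. We must bound from below the mean of

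$$Y=h(X^\lambda)-(1-\lambda)h(X^0)-\lambda h(X^1).$$

Let $\mathcal G$ be the event $\max_j|\eta_j|\le\tau$, and fix $\eta$ in this event. The map $U\mapsto U_j$ is then an increasing bijection of $(0,1)$. Its inverse $S_j$ has derivative

$$S_j'=\frac{1-\delta\sin^2\psi+2\alpha\eta_j\sin\psi+\eta_j^2}{\alpha+\eta_j\sin\psi},$$

so that

$$|S_j'-1|\le\frac{\delta+\tau+\tau^2}{1-\delta-\tau}\le2\tau.$$

Thus $S_j$ differs from the identity by a $2\tau$-Lipschitz function, which gives

$$\left\|S_j\circ F_j^\lambda-(1-\lambda)S_j\circ F_j^0-\lambda S_j\circ F_j^1\right\|_\infty\le4\tau\lambda.$$

Since $X_j^\lambda=(S_j\circ F_j^\lambda)^{-1}(U)$, the conditional mean of $h(X^\lambda)$ is $\Lambda((S_j\circ F_j^\lambda)_j)$. Concavity of $\Lambda$ and (12) now imply

$$\mathbb E[Y;\mathcal G]\ge-8r\tau\lambda. \tag{13}$$

**Step C:** Large noise.

By (10), we have $|Y|\le\sum_jY_j$, where

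$$Y_j=|V_j(X_j^\lambda)-V_j(X_j^0)|+\lambda|V_j(X_j^1)-V_j(X_j^0)|.$$

The variable $Y_j$ depends only on $U_j$, and $\mathbb EY_j\le4\lambda$ by (11).

Let $\Omega$ be the norm of $(\zeta_0,\zeta,\xi)\in\mathbb R^{r+2}$. The pair $(\zeta_0,W_j)$ is an orthogonal projection of this vector onto a plane. Let $\rho_j$ be its norm. Outside $\mathcal G$ we have $\rho<\sqrt\delta\,\Omega/\tau=\sqrt\tau\,\Omega$, and hence

$$\rho_j\le\rho+\sqrt\delta\,\Omega\le2\sqrt\tau\,\Omega.$$

The complement of $\mathcal G$ is therefore contained in $\mathcal B_j=\{\rho_j^2\le4\tau\Omega^2\}$ for every $j$.

The variable $U_j$ depends only on the direction of $(\zeta_0,W_j)$. By rotational invariance, it is independent of $\mathcal B_j$. The ratio $\rho_j^2/\Omega^2$ has the beta distribution with parameters $1$ and $r/2$, so

$$\Pr(\mathcal B_j)=1-(1-4\tau)^{r/2}\le2r\tau.$$

Consequently,

$$\mathbb E[|Y|;\mathcal G^c]\le\sum_j\Pr(\mathcal B_j)\,\mathbb EY_j\le8r^2\tau\lambda. \tag{14}$$

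Since $8r+8r^2\le12n^2$, (13) and (14) prove (9). ■

*Lemma 6:* Let $\sigma=\mu/(2HL^4)$. For every factor $(q,C)$ and the interior $B$ of every cell,

$$J_g(q,C)\ge\inf_Bg-2n\mu-12n^2\tau-\frac{3K}{\sigma}\Gamma_g(q,C). \tag{15}$$

In the frozen model, (15) holds with $K=1$.

*Proof:* Write $\Gamma_g=\Gamma_g(q,C)$ and $q^0=q$. Let $q_j^1$ have height $\mu$ on every bin except the $j$th side of $B$, which receives the remaining mass. A sample with these marginals misses $B$ with probability at most $n\mu$. Hence

$$J_g(q^1,\mathbf 1)\ge\inf_Bg-n\mu. \tag{16}$$

Extend the line $q^\lambda$ to $\lambda\in[-\sigma,1]$. All heights remain at least $\mu-\sigma H\ge\mu/2$. Put

$$\Delta(\lambda)=J_g(q^\lambda,\mathbf 1)-J_g(q^\lambda,C).$$

By Lemma 4, $\Delta\ge0$ on this interval and $\Delta(0)\le K\Gamma_g$.

By Lemma 2, the second derivative of $J_g$ in a unit direction has absolute value at most $L+L^2\le2L^2$. Since $\|q^1-q^0\|\le L$, we have $|\Delta''|\le4L^4$. Thus

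$$0\le\Delta(-\sigma)\le K\Gamma_g-\sigma\Delta'(0)+2L^4\sigma^2.$$

The derivative of $J_g(q^\lambda,C)$ at zero is at most $\Gamma_g$. It follows that

$$\frac{d}{d\lambda}J_g(q^\lambda,\mathbf 1)\Big|_{\lambda=0}\le\Gamma_g+\frac{K\Gamma_g}{\sigma}+\frac\mu H.$$

By Lemma 5, this derivative is at least $J_g(q^1,\mathbf 1)-J_g(q,\mathbf 1)-12n^2\tau$. Combining these bounds with (16) and $J_g(q,C)\ge J_g(q,\mathbf 1)-K\Gamma_g$ gives (15).

In the frozen model $\Delta$ vanishes identically, and Lemma 4 is not needed. ■

Reflecting coordinate $j$ reverses $q_j$ and changes the signs of the off-diagonal entries in row and column $j$ of $C$. This is an affine bijection of the parameter set, and it preserves $\Gamma_g$. For the unfrozen model, Lemma 6 therefore also holds when the terms of $g$ become supermodular only after a common reflection.

### B. Global Convergence

We can now prove the main result.

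*Theorem 7:* Let $f:D\to[0,1]$ be blockwise supermodular of order $k$ for the block structure, of width $w$, used by the algorithm. Let $\epsilon,\beta\in(0,1)$, and set

$$\mu=\frac{\epsilon}{5n^2},\qquad\delta=\left(\frac{\epsilon}{60n^3}\right)^3.$$

a) There are numbers

$$T\le(nH/\epsilon)^{O(k+w)},\qquad N_0\le(nH/\epsilon)^{O(k+w)}\ln(2/\beta),$$

depending only on $n,H,k,w,\epsilon,\beta$, with the following property. For every $N\ge N_0$ and every initial model, with probability at least $1-\beta$ the CFDA satisfies

$$E(T)\ge G^*-\epsilon-3m\omega \tag{17}$$

and $E(t)\ge E(0)-\epsilon$ for all $t\le T$.

b) If no reflection is needed in Definition 1, the frozen CFDA has the same guarantee with exponents $O(1+w)$, whatever the value of $k$.

The constants in the exponents are absolute.

*Proof:* Put $\epsilon'=\epsilon/(5n)$, so that $n\mu=12n^2\tau=\epsilon'$. Let

$$\gamma=\frac{\epsilon'\sigma}{3K}\left(\frac\mu H\right)^w,$$

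with $K=1$ in case b). We claim that

$$\Gamma(\theta)\le\gamma\quad\text{implies}\quad J(\theta)\ge G^*-4m\epsilon'-3m\omega. \tag{18}$$

Since $4m\epsilon'+\gamma\le\epsilon$, the theorem follows from (18) and Theorem 3. The stated bounds hold because $L/\gamma$ is at most $(nH/\epsilon)^{O(k+w)}$ in case a), and at most $(nH/\epsilon)^{O(1+w)}$ in case b).

To prove (18), we use conditional means as in [1], together with a telescoping argument familiar from policy optimization [22]. Fix $\theta$ with $\Gamma(\theta)\le\gamma$. Let $Q_i(y,x)$ be the mean of $f$ when the first $i-1$ blocks are set to $y$, block $i$ is set to $x$, and the later blocks are sampled from the model.

The predecessor relation makes the blocks into a rooted tree. By a) of Definition 1, the variables of $d_l$ belong to block $l$ and its ancestors. Hence the subfunctions outside the subtree of $i$ are unaffected by $x$. The subfunctions in the subtree of a child $l$ of $i$ have a total mean that depends only on the variables in $a_l\subset d_i$. Therefore

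$$Q_i(y,x)=P_i(y)+f_i(y_{a_i},x)+\sum_{l:\,l^-=i}M_l\big((y,x)_{a_l}\big) \tag{19}$$

for some functions $P_i$ and $M_l$. These functions are regular, since the law of the later blocks depends on the earlier ones only through their cells. For the same reason, $Q_i$ oscillates by at most $\omega$ in the interior of a cell. By b) of Definition 1, each $M_l$ involves at most one coordinate of $x$.

Let $Y$ be a sample of the first $i-1$ blocks. For a cell $A$ of $x_{a_i}$, define

$$g_{i,A}(x)=\mathbb E[Q_i(Y,x)\mid Y_{a_i}\in A]\in[0,1].$$

Averaging preserves supermodularity and regularity. By (19), $g_{i,A}$ is thus a sum of regular terms of order at most $k$ that are supermodular after a common reflection. Also,

$$J(\theta)=\sum_A\Pr(Y_{a_i}\in A)\,J_{g_{i,A}}(\theta_{i,A}), \tag{20}$$

and neither the probabilities nor the functions $g_{i,A}$ depend on the factors of block $i$.

The variables of $a_i$ lie in different blocks. Given the earlier blocks, each of them has density at least $\mu$. Hence $\Pr(Y_{a_i}\in A)\ge(\mu/H)^w$. Varying only $\theta_{i,A}$ in (20) shows that

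$$\Gamma_{g_{i,A}}(\theta_{i,A})\le(H/\mu)^w\gamma=\frac{\epsilon'\sigma}{3K}.$$

By Lemma 6, for every $x$ in the interior of a cell,

$$g_{i,A}(x)-J_{g_{i,A}}(\theta_{i,A})\le4\epsilon'+\omega. \tag{21}$$

Now fix $x^*$ in the interior of a cell of $D$. Let $x^*_{<i}$ denote its first $i-1$ blocks, and put

$$v_0=J(\theta),\qquad v_i=Q_i(x^*_{<i},x^*_{b_i}).$$

Then $v_m=f(x^*)$. If $A$ is the cell of $x^*_{a_i}$, we have

$$v_i-v_{i-1}=\int\left[Q_i(x^*_{<i},x^*_{b_i})-Q_i(x^*_{<i},x)\right]p_{\theta_{i,A}}(x)\,dx.$$

By (19), the difference $Q_i(y,x^*_{b_i})-Q_i(y,x)$ depends on $y$ only through $y_{a_i}$. Suppose that $y_{a_i}$ is in the interior of $A$. Without changing the difference, we may replace the other coordinates of $y$ by those of $x^*_{<i}$. The resulting point lies in the same cell as $x^*_{<i}$, so the difference is within $2\omega$ of its value at $x^*_{<i}$.

Averaging over $Y$ given $Y_{a_i}\in A$, and applying (21), yields

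$$v_i-v_{i-1}\le4\epsilon'+3\omega.$$

Summing over $i$ and taking the supremum over $x^*$ proves (18). ■

For $m=1$, part b) applies to every regular supermodular function with values in $[0,1]$, whether or not it has a decomposition into short terms. Only $n$ univariate histograms are estimated in this case.

Refining the model gives convergence in the exact sense of [1].

*Theorem 8:* Let $f:D\to[0,1]$ be blockwise supermodular, with continuous terms, for the block structure used by the algorithm. Run the CFDA in stages $l=1,2,\ldots$. In stage $l$, use the parameters of Theorem 7a) for $H=2^l$ and $\epsilon=\beta=2^{-l}$, and start from the last density of the preceding stage, if there is one. Then, almost surely,

$$\lim_{t\to\infty}E(t)=G^*.$$

*Proof:* Each density of one stage belongs to the model of the next. Indeed, the bins are refined and $\mu$ decreases. For $\delta'<\delta$, the same matrix $R$ is obtained from $C'=(R-\delta'I)/(1-\delta')$.

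By the Borel–Cantelli lemma, the conclusions of Theorem 7 almost surely hold in all but finitely many stages. For all large $l$ we then have, throughout stage $l+1$,

$$E(t)\ge G^*-2^{-l}-2^{-l-1}-3m\omega_l,$$

where $\omega_l$ is the value of $\omega$ for $H=2^l$. Uniform continuity gives $\omega_l\to0$. ■

### C. Families of Subfunctions on a Finite Alphabet

Let $\mathcal L$ be a fixed finite set of integer-valued functions, of any arities, on a finite alphabet with at least two letters. Assume that $\mathcal L$ contains all univariate functions with values in $\{0,1\}$. An *$\mathcal L$-instance* is a sum of $M$ members of $\mathcal L$, applied to arbitrary tuples of $n$ variables.

We use the following dichotomy, due to Kolmogorov and Živný [23] and stated in [24, Theorems 19 and 20] for minimization. Either maximizing $\mathcal L$-instances is NP-hard, or the alphabet has a total order for which every member of $\mathcal L$ is supermodular.

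*Corollary 9:* At least one of the following holds.

a) Maximizing $\mathcal L$-instances is NP-hard.

b) The letters can be assigned to bins so that the CFDA with $m=1$ solves every $\mathcal L$-instance, rescaled to $[0,1]$, with $\mathrm{poly}(n,M)\ln(2/\beta)$ evaluations. More precisely, with probability at least $1-\beta$, its final model gives the global optima probability at least $1/2$.

*Proof:* If a) fails, assign the letters to the bins in the order given by the dichotomy. Let $c$ bound the absolute values of the members of $\mathcal L$. Add $cM$ to the instance and divide by $2cM$. The result is a step function with values in $[0,1]$, and every nonoptimal value is at least $1/(2cM)$ below $G^*$. Apply Theorem 7a) with $\omega=0$ and $\epsilon=1/(4cM)$, and then Markov's inequality. ■

## V. Comparison With Short Factorizations

### A. A Supermodular Function on Which FDA Fails

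By the chain rule, the infinite population FDA of [1] can be written as

$$p(x,t+1)=\prod_{j=1}^np^s(x_j\mid x_{P_j},t), \tag{22}$$

where $P_j$ consists of variables that precede $j$ in a fixed order. If the factorization uses marginals of order at most $r$, then $|P_j|<r$. As before, $p^s(\cdot,t)$ is proportional to $(1+f)p(\cdot,t)$.

Let $H=n^3$, let $y_j$ be the indicator that $x_j$ lies in the last bin, and define

$$f(x)=\left(\frac1n\sum_jy_j-\frac25\right)^2. \tag{23}$$

This step function is a sum of supermodular terms of order two, and $G^*=9/25$. By Theorem 7, the CFDA with $m=1$ reaches mean fitness $9/25-\epsilon$ with high probability after $\mathrm{poly}(n/\epsilon)$ evaluations.

*Theorem 10:* Let $n$ be sufficiently large, and let $p(x,0)=1$. For every fixed factorization with $|P_j|\le n/60$ for all $j$, the iteration (22) on the function (23) satisfies

$$\lim_{t\to\infty}E(t)=4/25.$$

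Suppose instead that, after each generation, every conditional probability of $y_j=1$ below a floor $u_{\min}\in(0,1/H]$ is raised to that floor. Then $E(t)\le4/25+n^{-2}$ for all $t$.

*Proof:* By symmetry, we may assume that the order is $1,\ldots,n$. All densities depend only on $y$. For a value $v$ of $y_{P_j}$, write

$$u_t(j,v)=\Pr(y_j=1\mid y_{P_j}=v),\qquad o_t(j,v)=\ln\frac{1-u_t(j,v)}{u_t(j,v)}.$$

Let $o_{\max}=\ln((1-u_{\min})/u_{\min})$, with $o_{\max}=\infty$ if there is no floor. Put

$$A_t=\min\left\{\ln(H-1)+\frac{t}{3n},\ o_{\max}\right\}.$$

We prove by induction that, for all $j$ and $v$,

$$A_t\le o_t(j,v)\le3A_t. \tag{24}$$

This is clear for $t=0$. Before the floor is applied, the update adds $\ln((1+e_0)/(1+e_1))$ to $o_t(j,v)$, where

$$e_z=\mathbb E[f\mid y_{P_j}=v,\ y_j=z].$$

Let $S=\sum_{l<j}y_l$. Given $y_{P_j}=v$, it is independent of $y_j$. By (24),

$$\Pr(S\ge n/10)\le2^ne^{-A_tn/10},\qquad \Pr(y_{P_j}=v)\ge\left(e^{-3A_t}/2\right)^{n/60}.$$

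For large $n$, it follows that

$$\Pr(S\ge n/10\mid y_{P_j}=v)\le4^ne^{-A_tn/20}\le2^{-n}.$$

By (24), every $u_t$ is at most $1/H$. Given $y_1,\ldots,y_j$, all later variables are therefore zero with probability at least $1-n^{-2}$. Hence

$$e_0-e_1=\frac{4}{5n}-\frac{\mathbb E[2S+1\mid y_{P_j}=v]}{n^2}+O(n^{-2})\in\left[\frac1{2n},\frac1n\right].$$

Since $0\le f\le9/25$, the quantity added to $o_t(j,v)$ lies in $[1/(3n),1/n]$. Taking the minimum with $o_{\max}$ gives (24) at time $t+1$.

Thus $y=0$ always has probability at least $1-n^{-2}$, and $f=4/25$ there. Without a floor, $A_t\to\infty$, so this probability tends to one. ■

### B. Discussions

*1) Order of the Statistics:* On (23), fixed factorizations built from marginals of order $n/60$ fail, while a model with univariate and pairwise parameters succeeds. The way in which the statistics are combined thus matters as well as their order. The copula can change many variables together, so selection can evaluate collective moves that the short factorization almost never samples.

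*2) Dependence on $k$:* When the reflection is unknown, an exponential dependence on $k$ is unavoidable. For $H=2$, the indicator of any one of the $2^k$ cells of $k$ variables is supermodular after a reflection. Every black-box algorithm needs $\Omega(2^k)$ evaluations to find an unknown such cell with constant probability.

*3) Scope:* The polynomials in Theorem 7 have high degree, and its parameter values are not meant as practical recommendations. The heavy tails of the Cauchy copula are used in Lemma 4 to compare the kernels $\Psi_R$ uniformly. We make no claim for the Gaussian copula. When $m>1$, the block structure must be supplied to the algorithm, as it is for FDA.

## VI. Conclusion

We have proved that an EDA with a Cauchy copula model, proportional selection and a finite population optimizes sums of supermodular terms of bounded order, however the terms overlap. The number of evaluations is polynomial in $n$, $H$ and $1/\epsilon$, and refinement of the model gives almost sure global convergence for continuous terms. The same theorem covers trees of supermodular blocks of bounded width, and hence the continuous ADFs of bounded treewidth. On a suitably ordered finite alphabet, the algorithm solves every finite family of integer-valued subfunctions that contains the 0–1 univariate functions and is not NP-hard.

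Our proofs use the linearity of proportional selection in $f$, so they do not apply to truncation or tournament selection. It would also be useful to know whether an EDA can learn a separate unknown ordering of the values of each variable, as the CFDA learns the unknown reflections.

## References

[1] Q. Zhang and H. Mühlenbein, "On the convergence of a class of estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 8, pp. 127–136, 2004.

[2] H. Mühlenbein, T. Mahnig, and A. O. Rodriguez, "Schemata, distributions, and graphical models in evolutionary optimization," *J. Heuristics*, vol. 5, pp. 215–247, 1999.

[3] Q. Zhang, "On the convergence of a factorized distribution algorithm with truncation selection," *Complexity*, vol. 9, no. 4, pp. 17–23, 2004.

[4] Q. Zhang, "On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm," *IEEE Trans. Evol. Comput.*, vol. 8, pp. 80–93, 2004.

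[5] A. H. Wright and S. Pulavarty, "On the convergence of an estimation of distribution algorithm based on linkage discovery and factorization," in *Proc. GECCO*, 2005, pp. 695–702.

[6] Y. Gao and J. Culberson, "Space complexity of estimation of distribution algorithms," *Evol. Comput.*, vol. 13, pp. 125–143, 2005.

[7] M. S. Krejca and C. Witt, "Theory of estimation-of-distribution algorithms," arXiv:1806.05392, 2018.

[8] B. Doerr and F. Neumann, "A survey on recent progress in the theory of evolutionary algorithms for discrete optimization," arXiv:2006.16709, 2020.

[9] R. Salinas Gutiérrez, "Estimation of distribution algorithms based on copula functions," doctoral dissertation, CIMAT, Guanajuato, Mexico, 2011.

[10] M. Hyrš and J. Schwarz, "Elliptical and Archimedean copulas in estimation of distribution algorithm with model migration," in *Proc. IJCCI*, 2015.

[11] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos, "Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods," arXiv:2310.05309, 2023.

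[12] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Berlin, Germany: Springer-Verlag, 1983, pp. 235–257.

[13] F. Bach, "Submodular functions: From discrete to continuous domains," *Math. Program.*, vol. 175, pp. 419–459, 2019.

[14] E. Hazan and S. Kale, "Online submodular minimization," *J. Mach. Learn. Res.*, vol. 13, pp. 2903–2922, 2012.

[15] R. Ganian, M. S. Ramanujan, and S. Szeider, "Combining treewidth and backdoors for CSP," in *Proc. STACS*, 2017.

[16] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Comput.*, vol. 9, pp. 271–278, 1997.

[17] D. H. Brookes, A. Busia, C. Fannjiang, K. Murphy, and J. Listgarten, "A view of estimation of distribution algorithms through the lens of expectation-maximization," arXiv:1905.10474, 2019.

[18] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, vol. 60, pp. 176–179, 1953.

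[19] A. H. Tchen, "Inequalities for distributions with given marginals," *Ann. Probab.*, vol. 8, pp. 814–827, 1980.

[20] H. W. Block and A. R. Sampson, "Conditionally ordered distributions," *J. Multivariate Anal.*, vol. 27, pp. 91–104, 1988.

[21] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, pp. 351–360, 1954.

[22] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002, pp. 267–274.

[23] V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," *J. ACM*, vol. 60, no. 2, 2013.

[24] V. Kolmogorov, "The power of linear programming for valued CSPs: A constructive characterization," arXiv:1207.7213, 2012.
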